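\documentclass[11pt]{article}
\usepackage{fullpage,parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{model}{Model}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Par}[1]{\left(#1\right)}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vzero}{\mathbf{0}}
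\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vths}{\vth^\star}
\newcommand{\vhth}{\widehat{\vth}}
\newcommand{\vD}{\boldsymbol{\Delta}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{Spike-and-Slab Posterior Sampling with Independent Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spike-and-slab posterior is the standard Bayesian description of uncertainty in sparse
linear regression. Kumar, Sarkar, Tian, and Zhu \cite{KSTZ25} proved that, for a Gaussian slab
with expected sparsity $k$ in dimension $d$, it can be sampled to high accuracy at every noise
level: in polynomial time from $k^3\,\polylog(d)$ measurements, and in near-linear time from
$k^5\,\polylog(d)$ measurements.

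We give a short, elementary proof of their theorem under the same restricted isometry
hypotheses. One algorithm attains both the smaller measurement count and the faster runtime.
It computes a rough estimate by thresholding, draws all coordinates independently near that
estimate, and accepts or rejects the result. The analysis never computes the distribution of
the support. Its main step is to show that the independent proposal is sparse with constant
probability, so that no conditioning on sparsity is needed. The slab enters the analysis only
through a tail bound, and the same proof therefore covers the Laplace slab at every noise level.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In sparse linear regression, a signal $\vths\in\R^d$ with few nonzero entries is observed
through a known matrix $\mx\in\R^{n\times d}$, as
\begin{equation}\label{eq:obs}
\vy=\mx\vths+\vxi,\qquad \vxi\sim\Nor(\vzero,\sigma^2\id_n).
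\end{equation}
When some entries of $\vths$ are comparable to $\sigma$, the data do not determine which
entries are nonzero. The Bayesian response is to draw samples from a posterior distribution.
The classical prior for this purpose is the \emph{spike-and-slab} prior \cite{MB88},
\begin{equation}\label{eq:prior}
\pi:=\bigotimes_{i\in[d]}\pi_i,\qquad \pi_i:=(1-\vq_i)\delta_0+\vq_i\mu,
\end{equation}
where $\vq\in[0,1]^d$, the \emph{slab} $\mu$ is a distribution on $\R$, and
$k:=\norm{\vq}_1$ is the expected sparsity.

The posterior is a mixture over exponentially many supports. Nevertheless, \cite{KSTZ25}
showed that for $\mu=\Nor(0,1)$ it can be sampled efficiently for all $\sigma>0$, with
$n\ll d$. Their proof integrates out the nonzero entries, approximates the inverses and
determinants in the resulting distribution on supports, and samples a size-constrained
proposal by dynamic programming. It also relies on two sparse recovery solvers. The later
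high-accuracy samplers of \cite{CLTZ26,KSTZ26} keep the distribution on supports as their
central object. We consider the following question.
\begin{equation}\label{eq:question}
\begin{gathered}
\textit{Can the theorem of \cite{KSTZ25} be proved from first principles,}\\
\textit{by proposing the coordinates of the signal independently?}
\end{gathered}
\end{equation}

\subsection{Our results}\label{ssec:results}

\textbf{Gaussian prior.} We answer \eqref{eq:question} positively. For Gaussian measurements
the result reads as follows.

\begin{theorem}[informal, see Theorem~\ref{thm:main}, Corollaries~\ref{cor:gauss}
and~\ref{cor:design}]\label{thm:gauss_informal}
Let $\mu=\Nor(0,1)$, $\sigma>0$, $\delta\in(0,1)$, and $\vq\in[0,1]^d$. Let the entries of
$\mx$ be i.i.d.\ $\Nor(0,\frac1n)$, with $n=\Omega(k^3\,\polylog(\frac d\delta))$. With
probability at least $1-\delta$ over $(\mx,\vths,\vxi)$, the output law of
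Algorithm~\ref{alg:main} is within total variation distance $\delta$ of the posterior. The
runtime is
\[
O\Par{nd\log\Par{2+\frac1\sigma}},
\]
plus a term that is $O(nd)$ whenever $n\le d$.
\end{theorem}

Corollary~\ref{cor:gauss} treats any fixed $\mx$ with the restricted isometry property (RIP).
It contains both parts of the main theorem of \cite{KSTZ25} (Theorem 3 there), including their
logarithmic factors and runtimes. Its proof uses no outside result beyond Markov's inequality
and the Gaussian tail bound. To specialize to Gaussian $\mx$ we quote, as \cite{KSTZ25} do,
the textbook fact that Gaussian matrices are RIP.

The contribution of Theorem~\ref{thm:gauss_informal} is its proof. A faster replacement for
the Lasso step of \cite{KSTZ25} was already given in \cite{CLTZ26}, and more elaborate methods
now need fewer random measurements \cite{KSTZ26,LXC26}.

\textbf{Laplace prior.} For $\mu=\Lap(0,1)$, \cite{KSTZ25} give a separate argument that
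requires $\sigma=O(\frac1k)$ and takes time polynomial in $\frac1\delta$. They ask which slabs
can be handled for all $\sigma$. Theorem~\ref{thm:main} applies to any slab, given
one-dimensional sampling, so the following needs no further argument.

\begin{theorem}[informal, see Corollary~\ref{cor:laplace}]\label{thm:laplace_informal}
Theorem~\ref{thm:gauss_informal} also holds for $\mu=\Lap(0,1)$ and every $\sigma>0$, with
$\frac1\sigma$ replaced by $\frac1\sigma\log\frac d\delta$ in the runtime.
\end{theorem}

\subsection{Overview of approach}\label{ssec:overview}

We take from \cite{KSTZ25} the plan of computing an $\ell_\infty$ estimate $\vhth$ and then
correcting a proposal centered at $\vhth$ by rejection. We carry out this plan on the vector
$\vth$ itself instead of on its support, and with an unconditioned product proposal. There are
three steps.

\textbf{Locating the posterior.} Call a vector \emph{plausible} if it is sparse and bounded
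and its residual has small correlation with every column of $\mx$. The signal is plausible
with high probability. Given $\vy$, the signal is distributed as the posterior, so the
posterior is typically concentrated on plausible vectors. A short induction shows that
iterative thresholding finds a single $\vhth$ that is entrywise close to \emph{all} plausible
vectors. Thus almost all of the posterior lies on the sparse points of a known box $B$.

\textbf{Completing the square.} Let $\vu:=\vhth+\mx^\top(\vy-\mx\vhth)$ and
$\vD:=\vth-\vhth$. Up to an additive constant,
\[
\norm{\vy-\mx\vth}_2^2=\norm{\vth-\vu}_2^2+\Par{\norm{\mx\vD}_2^2-\norm{\vD}_2^2}.
\]
The first term splits over coordinates. Together with the prior and the box, it defines a
product distribution $\nu$. The second term is exactly what RIP controls, and it is at most
$\sigma^2$ in magnitude on the sparse points of $B$. On those points, $\nu$ is proportional to
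the posterior up to a factor of $2$.

\textbf{Sparsity of the proposal.} The remaining danger is that $\nu$ puts nearly all of its
mass on dense vectors, about which RIP says nothing. This is why \cite{KSTZ25} condition their
proposal on the size of the support. We show that it cannot happen. For a suitable $s$, the
posterior rarely has $s$ or more nonzero entries. The comparison above is valid up to $2s$
nonzero entries, so under $\nu$ the range $[s,2s)$ is less likely than the range $[0,s)$. But
a sum $N$ of independent indicators cannot skip over a range:
\[
\Pr[N\ge s]\le\frac{\Pr[s\le N<2s]}{\Pr[N<s]}.
\]
Hence $\nu$ is itself sparse with constant probability. We never estimate any of its marginals.

Several parts of the original proof have no counterpart here. These are the Gaussian mixture
formula, the perturbation bounds for inverses and determinants, the norm bound on $\vhth$, the
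conditional Poisson sampler, and the second sampling stage given the support.
Lemma~\ref{lem:threshold} takes the place of both recovery solvers, including the Lasso error
analysis and the interior point method.

\subsection{Related work}\label{ssec:related}

\textbf{Provable posterior samplers.} Earlier guarantees restrict the signal strength
\cite{YWJ16,Jia23} or take $n$ at least proportional to $d$ \cite{MW24}. The closest work to
ours is \cite{KSTZ25}, which removed both restrictions. Chen, Li, Tian, and Zhu \cite{CLTZ26}
substitute near-linear time $\ell_\infty$ estimators into that sampler, and rely on
\cite{KSTZ25} for the sampling step.

\textbf{Fewer measurements.} Kumar, Sarkar, Tian, and Zhu \cite{KSTZ26} lower the requirement
to $k^{1.5}\,\polylog(\frac d\delta)$ Gaussian measurements. They keep the preprocessing and
the support formula of \cite{KSTZ25}, and add a trickle down analysis of the down-up walk and
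an annealing scheme. Lee, Xu, and Chi \cite{LXC26} reach a count nearly linear in $k$, for
uniform $\vq$, by annealed Langevin dynamics. Their iteration count is polynomial in
$\frac1\delta$ and $\frac1\sigma$, so their result does not contain the high-accuracy theorem
proved here. We do not match either measurement count.

\textbf{Origins of the tools.} Thresholding at decreasing levels under a coherence condition
was analyzed by Maleki \cite{Mal09} and, with noise and $\ell_\infty$ error, by Jiao, Jin, and
Lu \cite{JJL17}. Lemma~\ref{lem:threshold} is a version of that argument. Treating the signal
as a posterior sample is standard, and is often called the Nishimori identity. It underlies the
result of \cite{JADPDT21} that \cite{KSTZ25} combine with Markov's inequality, and
Lemma~\ref{lem:plausible} applies it directly. The vector $\vu$ is the simplest form of a
debiased estimator \cite{ZZ14,JM14}, and Lemma~\ref{lem:ratio} plays the role of the
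recentering step of \cite{KSTZ25}. The inequality $\Pr[N\ge2s]\le\Pr[N\ge s]^2$ behind
Lemma~\ref{lem:gap} is a special case of the van den Berg--Kesten inequality \cite{BK85}, and
we prove it by the stopping argument familiar from \cite{HJ74}. We have not seen it used before
to transfer sparsity from a posterior to a proposal.

\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}\label{ssec:notation}

\textbf{Vectors.} We write $[d]:=\{1,\dots,d\}$. The set of nonzero coordinates of $\vv$ is
$\supp(\vv)$, and its size is $\nnz(\vv)$. The vector $\clip(\vv,\lambda)$ is obtained from
$\vv$ by zeroing each entry of magnitude at most $\lambda$.

\textbf{Probability.} The point mass at zero is $\delta_0$, and $\Lap(0,1)$ has density
$\frac12e^{-|t|}$. We use the tail bound $\Pr[|g|>t]\le2e^{-t^2/(2v)}$ for a centered Gaussian
$g$ of variance at most $v$.

\textbf{Runtimes.} We use the computational model of Section 2.1 of \cite{KSTZ25}, in which
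arithmetic, one-dimensional integration, and one-dimensional sampling have unit cost. In
asymptotic statements, both ours and those we quote, $\log x$ is read as $\max(1,\log x)$.

\subsection{Spike-and-slab posterior sampling}\label{ssec:model}

\begin{model}\label{model:main}
We are given $\mx\in\R^{n\times d}$, $\sigma>0$, $\vq\in[0,1]^d$ with $k:=\norm{\vq}_1$, and a
distribution $\mu$ on $\R$. A signal $\vths$ is drawn from \eqref{eq:prior}, and we observe
$\vy$ from \eqref{eq:obs}, with $\vxi$ independent of $\vths$. The task is to sample from the
conditional law $\rho:=\pi(\cdot\mid\mx,\vy)$ of $\vths$, which by Bayes' rule is
\begin{equation}\label{eq:posterior}
\rho(\mathrm d\vth)\propto\exp\Par{-\frac{\norm{\vy-\mx\vth}_2^2}{2\sigma^2}}\pi(\mathrm d\vth).
\end{equation}
\end{model}

An algorithm is a \emph{$\delta$-sampler} if, with probability at least $1-\delta$ over
$(\vths,\vxi)$, the law of its output given $(\mx,\vy)$ is within total variation distance
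$\delta$ of $\rho$. When $\mx$ is random, the probability is also over $\mx$. This is the
guarantee studied in \cite{KSTZ25}.

\subsection{Sparse recovery}\label{ssec:recovery}

\begin{definition}[Restricted isometry property]\label{def:rip}
The matrix $\mx$ is $(\eps,t)$-RIP if
$\big|\norm{\mx\vv}_2^2-\norm{\vv}_2^2\big|\le\eps\norm{\vv}_2^2$ whenever $\nnz(\vv)\le t$.
\end{definition}

If $\mx$ is $(\eps,2)$-RIP, then the principal submatrices of $\mx^\top\mx-\id_d$ of size at
most two have operator norm at most $\eps$. So every entry of $\mx^\top\mx-\id_d$ has magnitude
at most $\eps$.

Given an integer $s\ge1$ and reals $R,\eta>0$, define the set of \emph{plausible} vectors
\begin{equation}\label{eq:G}
G:=\left\{\vth\in\R^d\;\middle|\;\nnz(\vth)<s,\quad\norm{\vth}_\infty\le R,\quad
\norm{\mx^\top(\vy-\mx\vth)}_\infty\le\eta\right\}.
\end{equation}
Let $J:=\lceil\log_2(2+R/\eta)\rceil$. Our estimator starts from $\vhth=\vzero$ and performs
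the $J$ updates
\begin{equation}\label{eq:threshold}
\vhth\gets\clip\Par{\vhth+\mx^\top(\vy-\mx\vhth),\,\lambda}
\qquad\text{for }\lambda=2^J\eta,\;2^{J-1}\eta,\;\dots,\;2\eta.
\end{equation}

\begin{lemma}\label{lem:threshold}
Let $\mx$ be $(\frac1{8s},2)$-RIP. For every $\vth\in G$, the result of \eqref{eq:threshold}
satisfies $\supp(\vhth)\subseteq\supp(\vth)$ and $\norm{\vhth-\vth}_\infty\le4\eta$.
\end{lemma}

\begin{proof}
We show by induction that, before the update at level $\lambda$, we have
$\supp(\vhth)\subseteq\supp(\vth)$ and $\norm{\vhth-\vth}_\infty\le4\lambda$. This holds
initially because $R\le2^J\eta$. The vector $\vv:=\vhth+\mx^\top(\vy-\mx\vhth)$ satisfies
\[
\vv-\vth=\mx^\top(\vy-\mx\vth)-(\mx^\top\mx-\id_d)(\vhth-\vth).
\]
Since $\vhth-\vth$ has fewer than $s$ nonzero entries and $\eta\le\frac\lambda2$, we get
$\norm{\vv-\vth}_\infty\le\eta+s\cdot\frac1{8s}\cdot4\lambda\le\lambda$. Clipping therefore
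zeroes every entry outside $\supp(\vth)$, and it moves each entry by at most $\lambda$. The new
error is at most $2\lambda$. This is the hypothesis for the next level $\frac\lambda2$, and at
the last level it equals $4\eta$.
\end{proof}

The next standard result is needed only to specialize to Gaussian $\mx$.

\begin{proposition}[Theorem 9.2, \cite{FR13}]\label{prop:rip}
There is a universal constant $C$ with the following property. Let $t\in[d]$ and
$\eps,\gamma\in(0,1)$, and let $\mx\in\R^{n\times d}$ have i.i.d.\ $\Nor(0,\frac1n)$ entries.
If $n\ge C\eps^{-2}(t\log\frac{ed}t+\log\frac2\gamma)$, then $\mx$ is $(\eps,t)$-RIP with
probability at least $1-\gamma$.
\end{proposition}

\subsection{Rejection sampling}\label{ssec:rejection}

\begin{fact}\label{fact:reject}
Let $\nu$ be a distribution and $a$ a $[0,1]$-valued function with
$\alpha:=\int a\,\mathrm d\nu>0$. Draw $M$ independent samples from $\nu$, accepting each
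sample $\vth$ with probability $a(\vth)$. Then all are rejected with probability
$(1-\alpha)^M$. Conditioned on some acceptance, the first accepted sample has law
$\alpha^{-1}a\,\mathrm d\nu$.
\end{fact}

Indeed, the first acceptance occurs at trial $j$ and lies in a set $A$ with probability
$(1-\alpha)^{j-1}\int_Aa\,\mathrm d\nu$.

\subsection{Sums of independent indicators}\label{ssec:gap}

\begin{lemma}\label{lem:gap}
Let $N$ be a sum of finitely many independent $\{0,1\}$-valued random variables. For every
integer $s\ge1$,
\[
\Pr[N\ge s]\cdot\Pr[N<s]\le\Pr[s\le N<2s].
\]
\end{lemma}

\begin{proof}
Let $p:=\Pr[N\ge s]$, and condition on the partial sums first reaching $s$ at index $j$. For
$N\ge2s$ to hold, the terms after $j$ must sum to at least $s$. These terms are independent of
the conditioning and their sum is at most $N$, so this has probability at most $p$. Summing
over $j$ gives $\Pr[N\ge2s]\le p^2$. Hence $\Pr[s\le N<2s]\ge p-p^2=p(1-p)$.
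\end{proof}

\section{Spike-and-slab posterior sampling with general prior}\label{sec:general}

This section analyzes Algorithm~\ref{alg:main} in Model~\ref{model:main}, for an arbitrary slab
$\mu$. Section~\ref{ssec:estimate} shows that the posterior concentrates on plausible vectors,
Section~\ref{ssec:center} compares it with the proposal, and Section~\ref{ssec:proof} concludes.

Fix $\delta\in(0,1)$ and set
\begin{equation}\label{eq:params}
\beta:=\frac{\delta^2}{30},\qquad
s:=\left\lceil2k+\log\frac1\beta\right\rceil,\qquad
L:=\log\frac{2d}\beta,\qquad
\eta:=2\sigma\sqrt L.
\end{equation}
Let $R>0$ be any number with $\Pr_{t\sim\mu}[|t|>R]\le\frac\beta d$, and define $G$ by
\eqref{eq:G}. Throughout the section we assume that
\begin{equation}\label{eq:rip}
\mx\text{ is }\Par{\frac1{200sL},\,3s}\text{-RIP}.
\end{equation}
Since $L\ge1$, this implies the hypothesis of Lemma~\ref{lem:threshold}.

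The algorithm computes $\vhth$ by \eqref{eq:threshold} and sets
$\vu:=\vhth+\mx^\top(\vy-\mx\vhth)$. Its proposal is $\nu:=\bigotimes_{i\in[d]}\nu_i$, where
\begin{equation}\label{eq:nu}
\nu_i(\mathrm dt)\propto\exp\Par{-\frac{(t-\vu_i)^2}{2\sigma^2}}\pi_i(\mathrm dt)
\quad\text{on the interval }|t-\vhth_i|\le4\eta.
\end{equation}
It corrects the proposal using the weight
\begin{equation}\label{eq:w}
w(\vth):=\exp\Par{\frac{\norm{\vth-\vhth}_2^2-\norm{\mx(\vth-\vhth)}_2^2}{2\sigma^2}}.
\end{equation}

\begin{algorithm}[ht]
\caption{$\mathsf{IndependentSample}(\mx,\vy,\sigma,\vq,\mu,R,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $\vhth$ by \eqref{eq:threshold}, and set $\vu\gets\vhth+\mx^\top(\vy-\mx\vhth)$
\State If some measure in \eqref{eq:nu} has zero total mass, \textbf{return} $\vzero$
\For{$M:=\lceil8\log\frac2\delta\rceil$ rounds}
  \State Draw $\vth_i\sim\nu_i$ independently for all $i\in[d]$
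  \State If $\nnz(\vth)<s$, \textbf{return} $\vth$ with probability $\min(1,\frac12w(\vth))$
\EndFor
\State \Return $\vzero$
\end{algorithmic}
\end{algorithm}

\subsection{Posterior estimation}\label{ssec:estimate}

The next lemma is the only place where the randomness of $(\vths,\vxi)$ is used.

\begin{lemma}\label{lem:plausible}
With probability at least $1-\delta$ over $(\vths,\vxi)$, we have $\rho(G)\ge1-\frac\delta{10}$.
\end{lemma}

\begin{proof}
The signal violates each of the three conditions in \eqref{eq:G} with probability at most
$\beta$. For the first, $\E e^{\nnz(\vths)}\le\prod_i(1+(e-1)\vq_i)\le e^{2k}$, so
$\Pr[\nnz(\vths)\ge s]\le e^{2k-s}\le\beta$. The second is a union bound, by the choice of $R$.
For the third, each of the $d$ entries of $\mx^\top(\vy-\mx\vths)=\mx^\top\vxi$ is a centered
Gaussian of variance at most $2\sigma^2$, by \eqref{eq:rip}. It exceeds $\eta$ in magnitude
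with probability at most $2e^{-L}=\frac\beta d$.

The set $G$ is determined by $\vy$, and $\rho$ is the law of $\vths$ given $\vy$. Therefore
\[
\E[1-\rho(G)]=\Pr[\vths\notin G]\le3\beta=\frac{\delta^2}{10},
\]
and Markov's inequality gives the claim.
\end{proof}

\subsection{Centered rejection sampling}\label{ssec:center}

We now fix $\vy$ and compare $\rho$ with $\nu$. Denote the box on which $\nu$ lives, and its
sparse parts, by
\[
B:=\{\vth\in\R^d\mid\norm{\vth-\vhth}_\infty\le4\eta\},\qquad
B_j:=\{\vth\in B\mid\nnz(\vth)<j\}.
\]
Lemma~\ref{lem:threshold} gives $G\subseteq B_s$. It also gives $\nnz(\vhth)<s$ if $G$ is
nonempty.

\begin{lemma}\label{lem:ratio}
Suppose $\rho(G)>0$. Then $\nu$ is well defined, and there is $Z>0$ such that
\begin{equation}\label{eq:ratio}
\rho(A)=Z\int_Aw\,\mathrm d\nu\quad\text{for all measurable }A\subseteq B.
\end{equation}
Moreover, $\frac12\le w\le2$ on $B_{2s}$.
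\end{lemma}

\begin{proof}
Since $\rho(B)\ge\rho(G)>0$, we have $\pi(B)>0$, so each measure in \eqref{eq:nu} has positive
mass. Write $\vD:=\vth-\vhth$ and $\vg:=\mx^\top(\vy-\mx\vhth)=\vu-\vhth$. Then
\begin{align*}
\norm{\vy-\mx\vth}_2^2&=\norm{\mx\vD}_2^2-2\vg^\top\vD+\norm{\vy-\mx\vhth}_2^2,\\
\norm{\vth-\vu}_2^2&=\norm{\vD}_2^2-2\vg^\top\vD+\norm{\vg}_2^2.
\end{align*}
The linear terms agree, and the last terms do not depend on $\vth$. So the likelihood in
\eqref{eq:posterior} is a constant multiple of
$w(\vth)\exp(-\norm{\vth-\vu}_2^2/(2\sigma^2))$, which proves \eqref{eq:ratio}.

If $\vth\in B_{2s}$, then $\nnz(\vD)\le3s$ and $\norm{\vD}_2^2\le3s(4\eta)^2=192\sigma^2sL$.
By \eqref{eq:rip},
\[
|\log w(\vth)|\le\frac1{200sL}\cdot\frac{192\sigma^2sL}{2\sigma^2}<\frac12<\log2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:proof}

\begin{theorem}\label{thm:main}
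In Model~\ref{model:main}, let $\delta\in(0,1)$, define $\beta,s,L,\eta$ by \eqref{eq:params},
and let $R>0$ satisfy $\Pr_{t\sim\mu}[|t|>R]\le\frac\beta d$. If $\mx$ is
$(\frac1{200sL},3s)$-RIP, then Algorithm~\ref{alg:main} is a $\delta$-sampler. Its worst-case
runtime is
\[
O\Par{nd\log\Par{2+\frac R\eta}+(d+ns)\log\frac2\delta}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:plausible}, it suffices to treat a fixed $\vy$ with
$\rho(G)\ge1-\frac\delta{10}$. Then $\rho(B_s)\ge1-\frac\delta{10}\ge\frac9{10}$, and
$\nu(B_s)>0$ by \eqref{eq:ratio}. Under $\nu$, the count $\nnz(\vth)$ is a sum of independent
indicators. Applying Lemma~\ref{lem:gap} and then Lemma~\ref{lem:ratio},
\[
1-\nu(B_s)\le\frac{\nu(B_{2s}\setminus B_s)}{\nu(B_s)}
\le4\cdot\frac{\rho(B_{2s}\setminus B_s)}{\rho(B_s)}\le\frac49.
\]
A proposal in $B_s$ is accepted with probability $\frac12w\in[\frac14,1]$, and all other
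proposals are rejected. Each round therefore accepts with probability at least
$\frac59\cdot\frac14\ge\frac18$. By Fact~\ref{fact:reject}, all rounds reject with probability
at most $e^{-M/8}\le\frac\delta2$. Otherwise, the output law is proportional to
$w\,\mathrm d\nu$ on $B_s$, so by \eqref{eq:ratio} it is exactly $\rho(\cdot\mid B_s)$. This law
is at total variation distance $1-\rho(B_s)\le\frac\delta{10}$ from $\rho$. The total error is
at most $\frac\delta2+\frac\delta{10}\le\delta$.

Computing $\vhth$, $\mx\vhth$, and $\vu$ takes $O(ndJ)$ time. Each round takes $O(d)$ time to
draw $\vth$. The weight $w(\vth)$ is evaluated only when $\nnz(\vth)<s$, and this takes
$O(d+ns)$ time.
\end{proof}

\section{Spike-and-slab posterior sampling with Gaussian and Laplace priors}\label{sec:special}

It remains to substitute parameters. Write $k_0:=k+\log\frac1\delta$, so that
$s=\Theta(k_0)$ and $L=\Theta(\log\frac d\delta)$.

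\subsection{Gaussian prior}\label{ssec:gauss}

For $\mu=\Nor(0,1)$, each $\nu_i$ is a mixture of $\delta_0$ and
$\Nor(\frac{\vu_i}{1+\sigma^2},\frac{\sigma^2}{1+\sigma^2})$, conditioned on an interval. It
can be sampled using the normal distribution function and its inverse. The two cases below are
the two hypotheses of Theorem 3 of \cite{KSTZ25}.

\begin{corollary}\label{cor:gauss}
In Model~\ref{model:main}, let $\mu=\Nor(0,1)$ and $\delta\in(0,1)$. Let $\mx$ be
$(\eps,k^\star)$-RIP with $k^\star=\Omega(k_0)$, and suppose that one of the following holds,
where all implied constants are suitable universal ones.
\begin{enumerate}
\item $\eps=O\big(1/(k_0\log\frac d\delta)\big)$.
\item $\eps=O\big(1/(k_0(m+\log\frac1\delta))\big)$ for some $m\in[n]$ such that a rescaling of
the first $m$ rows of $\mx$ is $(\frac1{10},k^\star)$-RIP.
\end{enumerate}
Then Algorithm~\ref{alg:main} is a $\delta$-sampler with runtime
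\begin{equation}\label{eq:time}
O\Par{nd\log\Par{2+\frac1\sigma}+(d+nk_0)\log\frac1\delta}.
\end{equation}
\end{corollary}

\begin{proof}
The first case gives \eqref{eq:rip}. Apply Theorem~\ref{thm:main} with $R=\sqrt{2L}$, which is
valid by the Gaussian tail bound and satisfies $\frac R\eta\le\frac1\sigma$.

The second case implies the first. The rescaled submatrix has $d$ columns in $\R^m$, of norm at
most $\sqrt{1.1}$ and at pairwise distance at least $\sqrt{1.8}$. The balls of radius $\frac12$
around them are disjoint and lie in a ball of radius $2$. Comparing volumes gives $d\le4^m$, so
$\log\frac d\delta=O(m+\log\frac1\delta)$.
\end{proof}

In these two cases, the runtimes stated in \cite{KSTZ25} are respectively
\begin{gather*}
O\Par{d^{1.5}n^2\log\Par{d\kappa\Par{1+\tfrac1\sigma}}+d\log^2\tfrac1\delta
+n\log^\omega\tfrac1\delta},\\
O\Par{nd\log\Par{1+\tfrac1\sigma}+\Par{dk^\star+n(k^\star)^{\omega-1}}\log\tfrac1\delta},
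\end{gather*}
where $\kappa\ge1$ bounds the condition number of $\mx$ and $\omega\ge2$ is the matrix
multiplication exponent. The second bound dominates \eqref{eq:time} term by term. The first
also dominates it: RIP forces $n\ge\min(k^\star,d)\ge k$, and $d\ge k$, so
$nk\log\frac1\delta\le nk^2+n\log^2\frac1\delta\le n^2d+n\log^2\frac1\delta$. Thus
Corollary~\ref{cor:gauss} recovers both guarantees of that theorem.

\begin{corollary}\label{cor:design}
In Model~\ref{model:main}, let $\mu=\Nor(0,1)$ and $\delta\in(0,1)$. Let $\mx$ have i.i.d.\
$\Nor(0,\frac1n)$ entries, independent of $(\vths,\vxi)$, and suppose that for a sufficiently
large constant,
\[
n=\Omega\Par{k_0^3\log^2\Par{\frac d\delta}\log d}.
\]
Then Algorithm~\ref{alg:main}, run with parameter $\frac\delta2$, is a $\delta$-sampler with
runtime $O(nd\log(2+\frac1\sigma)+nk_0\log\frac1\delta)$. The second term is $O(n^2)$, so the
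runtime is $O(nd\log(2+\frac1\sigma))$ whenever $n\le d$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:rip} with $\eps=\frac1{200sL}$, $t=\min(3s,d)$, and
$\gamma=\frac\delta2$. It shows that $n=\Omega(s^3L^2\log d)$ gives \eqref{eq:rip} with
probability at least $1-\frac\delta2$. Now use Theorem~\ref{thm:main} with $R=\sqrt{2L}$ and a
union bound. The runtime follows from \eqref{eq:time}, since $k_0\log\frac1\delta=O(n)$.
\end{proof}

Each of the two measurement counts in Corollary 3 of \cite{KSTZ25} meets this requirement on
$n$. The near-linear runtime in that corollary omits the term
$n(k^\star)^{\omega-1}\log\frac1\delta$ as lower order. Our term $nk_0\log\frac1\delta$ is no
larger, so it may be omitted whenever theirs may.

\subsection{Laplace prior}\label{ssec:laplace}

For $\mu=\Lap(0,1)$, each $\nu_i$ is a mixture of $\delta_0$ and at most two truncated normal
distributions, one on each side of the origin. It is sampled with the same primitives as before.

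\begin{corollary}\label{cor:laplace}
Corollaries~\ref{cor:gauss} and~\ref{cor:design} hold for $\mu=\Lap(0,1)$ and every
$\sigma>0$, with $\log(2+\frac1\sigma)$ replaced by $\log(2+\frac1\sigma\log\frac d\delta)$ in
the runtimes.
\end{corollary}

\begin{proof}
Only the choice of $R$ changes. Take $R=L$, so that
$\Pr_{t\sim\mu}[|t|>R]=e^{-L}\le\frac\beta d$ and $\frac R\eta=\frac{\sqrt L}{2\sigma}$.
\end{proof}

\end{document}
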